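# Generalizing without Mixing: A Sharp Sample Threshold for Particle Training of Latent Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle methods for latent diffusion models replace exact posterior inference with Langevin dynamics. We show that, in high dimension, this replacement can prevent memorization. We start from a model with a Gaussian prior and a Lipschitz decoder that covers the $d$-dimensional data density up to a factor $e^{cd}$, and whose latent carries $I$ nats. Given $e^{I+\varepsilon d}$ training points, the evidence lower bound computed from the particles' laws exceeds the test log-likelihood by at most an exponentially small amount. This holds for Langevin times up to $e^{cd}$, simultaneously for all updates that lower the log-prior by at most $cd$ and move the Lipschitz decoder by at most $c\sqrt d$ in total. The threshold $e^I$ is sharp. For a fixed decoder, an exactly fitted prior and realizable data, we also bound the test error under a Poincaré inequality for the initial posteriors alone. In contrast, $n$ rounds of exact inference overfit below a threshold set by the Rényi information of order $n+1$. For a linear decoder and an exponentially wide range of sample sizes, the same algorithm is consistent with Langevin particles and copies the training set with exact posteriors.

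## 1 INTRODUCTION

A Latent Diffusion Model (LDM) can be trained in two stages, by fitting a diffusion prior to fixed latents, or end-to-end, by letting the latents respond to the prior. Wang, Kuntz and Akyildiz (2025) proposed an encoder-free end-to-end method, Interacting Particle Latent Diffusion (IPLD), in which Langevin particles track each training point's posterior. Under strong log-concavity, they proved that the underlying flow converges to the maximizer of a tilted training likelihood.

This leaves open whether the trained model is good on new data. An expressive prior can place mass on a latent that reproduces one training point. That point's posterior then moves towards this latent, and the next update of the prior reinforces it. Two-stage training has no such feedback.

We show that the outcome of this feedback depends on how inference is done. Exact posteriors find the memorizing latents within a few rounds. Langevin particles are separated from them by a bottleneck, and *adding mass to the prior cannot open it*. In this regime the particles generalize because they do not mix.

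**Contributions.** We study fine-tuning from a first-stage model that covers the data, with $M$ training points and latent information $I$.

- **(C1)** If $\log M\ge I+\varepsilon d$, the particles' training bound is also a lower bound on the test log-likelihood, up to an exponentially small error (Theorem 3.1). Both prior and decoder may be trained, within a budget that does not limit the prior's capacity. No convexity or mixing is assumed, and the threshold is sharp (Proposition 3.2).
- **(C2)** With a fixed decoder, an exactly fitted prior, realizable data and a Poincaré inequality at initialization, the test error obeys the $1/n$ bound of infinite-data Expectation-Maximization (EM). This holds for up to order $\sqrt d$ rounds with long enough Langevin runs (Theorem 3.3).
- **(C3)** With exact inference instead, round $n$ overfits below the Rényi information of order $n+1$. For homogeneous models we determine EM's training likelihood at every fixed round (Theorem 3.4).
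- **(C4)** For a linear decoder, the two versions have opposite outcomes on test data (Corollary 5.1).

**Paper structure.** Section 2 sets up the problem and Section 3 gives the results. Section 4 covers earlier work, Section 5 the linear example, and Section 6 the limitations. Full proofs are in the appendices.

**Notation.** Data lie in $\mathbb R^d$ and latents in $\mathsf Z=\mathbb R^{d_z}$. We identify measures with their densities, and $N$ is a standard Gaussian vector in $\mathbb R^d$. The Rényi divergence is $D_\alpha(q\|\pi)=(\alpha-1)^{-1}\log\int(q/\pi)^\alpha\,\mathrm d\pi$.

## 2 PRELIMINARIES

A model consists of a sub-probability density $\pi$ on $\mathsf Z$ and a decoder $g:\mathsf Z\to\mathbb R^d$. After rescaling the decoder variance to one, its marginal likelihood is $p_{\pi,g}(x)=\int\mathcal N(x;g(z),\mathrm{Id})\,\pi(z)\,\mathrm dz$. Given data $x^1,\dots,x^M$ and particle laws $q^{1:M}$, the free energy is

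$$F(\pi,g,q^{1:M})=\frac1M\sum_{m=1}^M\int\log\frac{q^m(z)}{\pi(z)\,\mathcal N(x^m;g(z),\mathrm{Id})}\,q^m(\mathrm dz).\tag{1}$$

The tilted free energy of Wang et al. (2025) is the case $\pi=e^{-\mathcal L_D(\theta,\cdot)}$, where $\mathcal L_D$ is the diffusion loss. This $\pi$ is dominated by the density of the diffusion sampler, so lower bounds on $p_{\pi,g}$ pass to the actual generative model.

We start from a first-stage model $(\pi_0,g_0)$ with marginal $p_0$.

**A1** (First stage). *The prior $\pi_0$ is standard Gaussian and $g_0$ is $L$-Lipschitz.*

**A2** (Coverage). *The data are i.i.d. with a density $P\le e^\eta p_0$.*

We will allow $\eta$ to be a small multiple of $d$, so $P$ may be nearly singular with respect to $p_0$. We write $I$ for the mutual information between $Z\sim\pi_0$ and $g_0(Z)+N$.

## 3 GENERALIZATION AND MEMORIZATION

### 3.1 The training scheme

Let $q_0^m$ be the first-stage posterior of $x^m$. Round $j=1,\dots,n$ has two steps.

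1. Choose a new model $(\pi_j,g_j)$, with marginal $p_j$.
2. For each $m$, obtain $q_j^m$ from $q_{j-1}^m$ by running, for time $h$,
$$\mathrm dZ_t=\nabla_z\Big[\log\pi_j(Z_t)-\tfrac12|x^m-g_j(Z_t)|^2\Big]\mathrm dt+\sqrt2\,\mathrm dW_t.\tag{2}$$

For non-smooth priors, (2) is defined by its Dirichlet form (Appendix A). We write $h=\infty$ for exact inference, where $q_j^m$ is the posterior under $(\pi_j,g_j)$. The *generalization gap* is

$$\mathrm{Gap}_j:=-F(\pi_j,g_j,q_j^{1:M})-\mathbb E_{X\sim P}\log p_j(X).$$

Our main example of step 1 is the *replay rule* with $\kappa\in(0,1)$:

$$g_j=g_0,\qquad\pi_j=(1-\kappa)\pi_{j-1}+\kappa\,\bar q_{j-1},\qquad\bar q_{j-1}:=\frac1M\sum_mq_{j-1}^m.\tag{3}$$

It describes a perfectly expressive diffusion model, with zero tilt, fitted to an exponentially weighted buffer of particle laws. It is also an Euler step of the Fisher–Rao gradient flow of $F$ in $\pi$ (Fan et al., 2023). When $h=\infty$ we also allow $\kappa=1$, which gives EM.

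### 3.2 Langevin particles generalize

We say that a sequence of models has *budget* $\Theta$ if every $\pi_j$ is locally bounded, every $g_j$ is $L$-Lipschitz, and

$$\sum_{j=1}^n\theta_j\le\Theta,\qquad\theta_j:=\sup_z\Big(\log\frac{\pi_{j-1}(z)}{\pi_j(z)}\Big)_++3\sqrt d\,\sup_z|g_j(z)-g_{j-1}(z)|.\tag{4}$$

Only decreases of the prior are charged. Moving half of its mass onto arbitrarily sharp spikes costs just $\log 2$. The rule (3) has budget $-n\log(1-\kappa)$.

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ and $L$ there are $c,C>0$ with the following property. Suppose that A1–A2 hold and*

$$\log M\ge I+\varepsilon d,\qquad\eta+\Theta+\log(1+T)\le cd.$$

*Then there is a function $\Delta\ge0$ of the training set, with $\mathbb E\Delta\le Ce^{-cd}$, such that*

$$\max_{j\le n}\mathrm{Gap}_j\le\Delta$$

*for all $(n,h)$ with $nh\le T$ and all sequences of models with budget $\Theta$.*

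*Proof (Sketch).* A uniform law of large numbers handles all models at once, provided the likelihood ratio is capped at $e^{I+\varepsilon d/2}$. To exceed the cap, a particle must reconstruct its data point with an error well below the noise level $\sqrt d$. It must therefore cross a shell of atypically small residuals. Averaged over the data, this shell has exponentially small weight for *every* decoder output, and hence under every prior. A flux inequality shows that almost no mass crosses it. See Appendix B.1. ∎

The models may depend on the data in any way, and in particular they may come from training with finitely many particles. In that case $q_j^m$ is the law of an extra particle that is driven through the same models and is not used to fit them.

The threshold cannot be lowered.

**Proposition 3.2.** *Suppose A1 holds, $P=p_0$, and the models follow (3). Then $\mathbb E\,\mathrm{Gap}_j\ge I-\log(M/\kappa)$ for all $h$ and all $j\ge1$.*

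### 3.3 Langevin particles learn

The particles also make progress, although they need not approach the current posteriors.

**A3** (Realizability and initial mixing). *We have $P=p_{\pi_\star,g_0}$ for a probability density $\pi_\star\le e^\eta\pi_0$. Every first-stage posterior $q$ satisfies $\mathrm{Var}_q(f)\le C_P\int|\nabla f|^2\,\mathrm dq$ for bounded, weakly differentiable $f$.*

This implies A2. The true prior may have disconnected support, and nothing is assumed about the posteriors met during training. For linear decoders one can take $C_P=1$.

**Theorem 3.3.** *For every $\varepsilon\in(0,1)$ and $L$ there are $c,C>0$ with the following property. Suppose that A1 and A3 hold and that the models follow (3) with $\kappa=1/2$. If $n\ge1$, $\log M\ge I+\varepsilon d$ and $n(n+\eta)+\log(1+h)\le cd$, then*

$$\mathbb E\,D_{\rm KL}(P\|p_n)\le\frac{2D_{\rm KL}(\pi_\star\|\pi_0)}{n+1}+e^{Cn(n+\eta)}\sqrt{\frac{C_P}h}+Ce^{-cd}.$$

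*Proof (Sketch).* By the flux inequality, almost all of $q_j^m$ is dominated by a multiple of $q_0^m$. On that part of the space the particles do equilibrate. This partial equilibrium suffices to make $D_{\rm KL}(\pi_\star\|\pi_j)$ decrease as it does along EM. See Appendix B.3. ∎

For fixed $\eta$, $C_P$ and target accuracy, the required $n$ and $h$ do not grow with the dimension.

### 3.4 Exact inference overfits

For $\alpha>1$, define the Rényi information $I_\alpha:=\mathbb E\,D_\alpha(q_0^1\|\pi_0)$, which is non-decreasing in $\alpha$.

Part (b) below does not assume A1–A2. It concerns *homogeneous* models. By this we mean that $\lambda(x,z)=\mathcal N(x;g_0(z),\mathrm{Id})/p_0(x)$ satisfies

$$\int\lambda(x,z')^\alpha\,\pi_0(\mathrm dz')=\int\lambda(x',z)^\alpha\,P(\mathrm dx')<\infty$$

for all integers $\alpha\ge1$ and all $x,z$ in the supports of $P$ and $\pi_0$. This holds, for example, if $g_0$ is the identity and both laws are uniform on centred spheres.

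**Theorem 3.4.** *Let $h=\infty$ and let the models follow (3).*

*(a) For every data set, every $m$ and every $n\ge1$,*

$$\sum_{j=1}^n\log\frac{p_j(x^m)}{p_0(x^m)}\ge n\Big(D_{n+1}(q_0^m\|\pi_0)-\log\frac M\kappa\Big).\tag{5}$$

*Under A2, it follows that $\mathbb E\,\mathrm{Gap}_n\ge I_{n+1}-\log(M/\kappa)-\eta$.*

*(b) Suppose the model is homogeneous, $\kappa=1$ and $M\ge16$. With probability at least $1-2n/M$, every $m$ satisfies*

$$\Big|\sum_{j=1}^n\log\frac{p_j(x^m)}{p_0(x^m)}-n\,(I_{n+1}-\log M)_+\Big|\le C_n\log\log M,$$

*where $C_n$ depends only on $n$.*

*Proof (Sketch).* Each round returns a fraction $\kappa/M$ of a point's posterior to the prior. After $n$ rounds the prior therefore contains that point's likelihood raised to the power $n$, which gives (a). For (b), a concentration inequality shows that the only competing contribution is the population one. See Appendix B.4. ∎

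Each exact round thus raises the threshold by one Rényi order. The step size enters only through $\log\kappa$, so taking smaller steps barely helps.

## 4 RELATED WORK

**Particle algorithms.** Kuntz et al. (2023), Akyildiz et al. (2025), Caprio et al. (2025) and Wang et al. (2025) prove convergence to the maximizer of a training objective under log-concavity or a log-Sobolev inequality. Fan et al. (2023) couple a Fisher–Rao flow for a scalar prior with Langevin dynamics in a regression model. They prove convergence when the posteriors mix uniformly and the objective is convex on the initial sub-level set. In the regime we study, reaching the maximizer would mean overfitting. We know of no earlier result in which slow posterior mixing provably lowers the sample complexity of learning a prior.

**Nonparametric maximum likelihood.** EM for an unrestricted prior goes back to Laird (1978), and Rozet et al. (2024) use it with diffusion priors. Saha and Guntuboyina (2020) and Ghosh et al. (2026) study the statistical error of likelihood maximizers for Gaussian mixtures. The potential argument in Theorem 3.3 adapts that of Csiszár and Tusnády (1984). Powers of the likelihood arise in a related way in the replicated-latent method of Doucet et al. (2002).

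**Memorization.** Rezende and Viola (2018) describe the memorizing optima of unconstrained autoencoders. The scale $e^I$ is that of Wyner's (1975) soft covering lemma, and Yu and Tan (2019) give Rényi versions for a single random mixture. Biroli and Mézard (2024) find exponential sample thresholds for kernel density estimators. These works do not treat the repeated feedback between prior and posterior. Bonnaire et al. (2025) and Latourelle-Vigeant et al. (2026) explain generalization by the time that a denoiser needs to fit its training set. Our mechanism persists when that fit is perfect.

**Inexact inference.** Shu et al. (2018) argue that restricting inference regularizes, and Nijkamp et al. (2019) train with non-convergent chains. Tzen et al. (2018) connect generalization with the metastability of Langevin dynamics in *parameter* space. Bandeira et al. (2023) use high-dimensional bottlenecks to prove that samplers fail. Our bottleneck must hold uniformly over priors chosen after seeing the data.

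## 5 A LINEAR EXAMPLE

Let $d_z=d$ and $g_0(z)=\sqrt v\,z$ with $v>0$ fixed. Then $I=\frac d2\log(1+v)$, and a Gaussian integral gives

$$D_\alpha(q_0^m\|\pi_0)=d\,\frac{\alpha\log(1+v)-\log(1+\alpha v)}{2(\alpha-1)}+\frac{\alpha v\,|x^m|^2}{2(1+v)(1+\alpha v)}.\tag{6}$$

Take $v=1$ and $P=p_0$. Langevin particles generalize once $d^{-1}\log M$ exceeds $\frac12\log2\approx0.347$, whereas exact inference overfits below the following values.

| Exact rounds $n$ | 1 | 2 | 4 | 10 | $\infty$ |
|---|---|---|---|---|---|
| $I_{n+1}/d$ | 0.477 | 0.548 | 0.626 | 0.715 | 0.847 |

Between the two extremes, the difference shows in the generated samples.

**Corollary 5.1.** *In this model, let $d\to\infty$ and $d^{-1}\log M\to R$, where*

$$\tfrac12\log(1+v)<R<\tfrac12\log(1+v)+\tfrac12.$$

*Let $P=p_{\pi_\star,g_0}$ with $\pi_\star\le e^\eta\pi_0$. Run (3) with $\kappa=1/2$ for $n\to\infty$ rounds, where $\eta=o(n)$ and $n=o(\sqrt d)$.*

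*(i) If $\log h=o(d)$ and $n^{-2}\log h\to\infty$, then $\mathbb E\,D_{\rm KL}(P\|p_n)\to0$.*

*(ii) If $h=\infty$, then $\mathbb E\,\mathrm{TV}(P,p_n)\to1$. Moreover, for $Z\sim\pi_n$, we have $\min_m|g_0(Z)-x^m|/\sqrt d\to0$ in probability.*

For instance, one can take $\eta$ fixed, $n=\lceil\log\log d\rceil$, and $h=d$ in (i).

## 6 DISCUSSION

With an expressive prior, Langevin inference and exact inference define different estimators, and the first can need exponentially fewer samples. Mixing among the plausible latents drives learning, while complete mixing leads to memorization. A sampler that crosses more barriers can therefore give a worse model.

The results have several limitations. They concern fine-tuning from a model that covers the data, under the likelihood weighting. They need more than $e^I$ points, which Proposition 3.2 shows to be unavoidable for Theorem 3.1 without a capacity constraint. We do not prove that stochastic gradient training of a given network stays within the budget (4). Theorem 3.3 and Corollary 5.1 use a fixed decoder and exact fits to the particle laws. Finally, we do not know whether the replay rule remains safe after its budget exceeds order $d$.

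# Supplementary Material

## A Auxiliary Results

**Notation.** From now on the second argument of $\lambda$ is a decoder output:

$$\lambda(x,y):=\frac{\mathcal N(x;y,\mathrm{Id})}{p_0(x)},\qquad\lambda_j^m(z):=\lambda(x^m,g_j(z)).$$

Thus $q_0^m=\pi_0\lambda_0^m$. With $\xi(x):=\mathbb E_{p_0}[\log p_0]-\log p_0(x)$, we have

$$\log\lambda(x,y)=I+\xi(x)+\tfrac12\big(d-|x-y|^2\big).\tag{7}$$

We write $\ell_j:=M^{-1}\sum_m\log p_j(x^m)$.

### A.1 Concentration

**Lemma A.1.** *Under A1, $I\le\frac d2\log(1+L^2)$. Moreover, $\mathbb E_{p_0}e^{t\xi}\le e^{4(1+L^2)t^2d}$ whenever $8(1+L^2)t^2\le1$.*

*Proof.* The vector $X=g_0(Z)+N$ is a $\sqrt{1+L^2}$-Lipschitz function of the standard Gaussian $(Z,N)$. Hence $\mathrm{Cov}(X)\preceq(1+L^2)\mathrm{Id}$, and the Gaussian maximum entropy bound gives the first claim.

For an integrable, locally Lipschitz function $G$ of a standard Gaussian, $\mathbb Ee^{t(G-\mathbb EG)}\le\mathbb Ee^{2t^2|\nabla G|^2}$ (Pisier, 1986, Theorem 2.2). Apply this to $G=\xi(X)$. Since $\nabla\xi(x)=\mathbb E[N\mid X=x]$, Jensen's inequality gives

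$$\mathbb Ee^{t\xi(X)}\le\mathbb Ee^{2(1+L^2)t^2|N|^2}=\big(1-4(1+L^2)t^2\big)^{-d/2}\le e^{4(1+L^2)t^2d}.\qquad∎$$

### A.2 A uniform law of large numbers

**Lemma A.2.** *Let $M\ge2$ and $f(x,y)=\Psi(x,|x-y|)\in[0,B]$, where every superlevel set of $\Psi(x,\cdot)$ is an interval. Suppose $\sup_y\mathbb E_Pf(X,y)\le b$, and put $\beta=Bd\log M/M$. With independent random signs $\sigma_m$, define*

$$\mathfrak R=\mathbb E\sup_y\Big|\frac1M\sum_m\sigma_mf(x^m,y)\Big|,\qquad U=\sup_y\frac1M\sum_mf(x^m,y).$$

*Then $\mathbb E(U-b)_+\le2\mathfrak R\le C(\sqrt{b\beta}+\beta)$ for an absolute constant $C$.*

*Proof.* The first inequality is symmetrization. For the second, fix the sample and round each $f(x^m,y)$ down to a multiple of $B/M$.

The rounded vector is determined by the position of $y$ relative to at most $2M^2$ spheres. Each position is the sign of a linear function of $(y,|y|^2,1)\in\mathbb R^{d+2}$. By Sauer's lemma, there are at most $(2M^2+1)^{2(d+2)}$ rounded vectors.

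Each has squared norm at most $BMU$. The sub-Gaussian maximal inequality therefore gives $\mathfrak R\le B/M+C\sqrt{\beta\,\mathbb EU}$. Substitute $\mathbb EU\le b+2\mathfrak R$ and solve for $\mathfrak R$. ∎

### A.3 A flux inequality for moving targets

Let $\mu$ be a finite measure on $\mathsf Z$ with locally bounded log-density. Consider $\mathcal E(f)=\int|\nabla f|^2\,\mathrm d\mu$ on the weakly differentiable $f$ with $f,\nabla f\in L^2(\mu)$. This is a Dirichlet form whose domain contains the constants. Let $H\ge0$ be its self-adjoint operator.

The Langevin dynamics run for time $h$ maps $f\mu$ to $(Sf)\mu$, where $S=e^{-hH}$. This operator is Markov, extends to $L^1(\mu)$, preserves mass, and is unchanged if $\mu$ is multiplied by a constant.

**Lemma A.3.** *Let $\mu_0,\dots,\mu_n$ be such measures, with $\mu_0=q_0$ a probability measure. Let $q_j$ be obtained from $q_{j-1}$ by the time-$h$ dynamics for $\mu_j$. For every Lipschitz $\chi:\mathsf Z\to[0,1]$ and $j\le n$,*

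$$\int\chi\,\mathrm dq_j\le\int\chi\,\mathrm dq_0+\Big(h\sum_{i=1}^n\int|\nabla\chi|^2\,\mathrm d\mu_i\Big)^{1/2}+\sum_{i=1}^n\int(\mu_{i-1}-\mu_i)_+\,\mathrm dz.$$

*If $\mu_0\le\dots\le\mu_n$, then also $q_j\le\mu_j$ and $\int|\nabla(q_j/\mu_j)|^2\,\mathrm d\mu_j\le1/h$.*

*Proof.* We follow a sub-population $\check q_j\le q_j$. Set $\check q_0=q_0$ and

$$f_j=\frac{\check q_{j-1}}{\max(\mu_{j-1},\mu_j)},\qquad\check q_j=(S_jf_j)\,\mu_j.$$

By induction, $0\le f_j\le1$ and $\check q_j\le\min(\mu_j,q_j)$. The mass discarded in passing from $\check q_{j-1}$ to $f_j\mu_j$ is at most $\int(\mu_{j-1}-\mu_j)_+$.

Take norms in $L^2(\mu_j)$, and let $a_j=\int\check q_j^2/\mu_j$. Then $a_0=1$, $a_j=\|S_jf_j\|^2$ and $\|f_j\|^2\le a_{j-1}$. The spectral theorem gives $0\le1-S_j\le hH_j$ and $1-S_j\le1-S_j^2$. By Cauchy–Schwarz,

$$\langle\chi,(1-S_j)f_j\rangle^2\le\langle\chi,(1-S_j)\chi\rangle\,\langle f_j,(1-S_j)f_j\rangle\le h\,\mathcal E_j(\chi)\,(a_{j-1}-a_j).$$

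Discarding mass cannot increase the integral of $\chi$. Hence

$$\int\chi\,\mathrm d\check q_j-\int\chi\,\mathrm d\check q_{j-1}\le\sqrt{h\,\mathcal E_j(\chi)\,(a_{j-1}-a_j)}.$$

Sum over $j$, apply Cauchy–Schwarz with $\sum_j(a_{j-1}-a_j)\le1$, and add back the discarded mass. This proves the first claim.

If the $\mu_j$ increase, nothing is discarded, so $q_j=\check q_j\le\mu_j$. Finally, $\mathcal E_j(S_jf_j)\le\|f_j\|^2\sup_{s\ge0}se^{-2hs}\le1/h$. ∎

## B Proofs of Theoretical Results

### B.1 Proof of Theorem 3.1

Put $\delta=\varepsilon/2$ and $B=e^{I+\delta d}$, so that $B/M\le e^{-\delta d}$. Constants $C,\gamma>0$ depend only on $(\varepsilon,L)$. Call a nonnegative function of the training set *negligible* if its expectation is at most

$$Ce^{C(\eta+\Theta)}(1+T)\,e^{-\gamma d}.\tag{8}$$

It suffices to bound every gap by one negligible quantity, and then to take $c$ small.

Let $\zeta_j=\sup_z|g_j-g_{j-1}|$. Taking $c\le3\delta/8$ ensures $\sum_j\zeta_j\le\delta\sqrt d/8$. Whenever $|y'-y|\le\zeta\le\sqrt d$,

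$$\log\frac{\lambda(x,y')}{\lambda(x,y)}\ge-\zeta|x-y|-\frac{\zeta^2}2\ge-3\sqrt d\,\zeta-\zeta\big(|x-y|-2\sqrt d\big)_+.\tag{9}$$

**Step 1: three empirical suprema.** Let $\mathcal T=\{x:\xi(x)\le\delta d/2\}$ and $r_i=(1-i\delta/8)\sqrt d$. Note that $r_4^2\ge(1-\delta)d$. By (7),

$$\lambda(x,y)\le B\quad\text{if }x\in\mathcal T\text{ and }|x-y|\ge r_4.\tag{10}$$

Define

$$f_1=\lambda\wedge B,\qquad f_2=\mathbf 1_{\mathcal T}(x)\,\lambda\,\mathbf 1\{r_4\le|x-y|\le r_1\},\qquad f_3=\mathbf 1_{\mathcal T}(x)\,\lambda\,|x-y|\,\mathbf 1\{|x-y|\ge2\sqrt d\}.$$

All three take values in $[0,B]$ and satisfy the hypothesis of Lemma A.2. Let $U_i$ and $\mathfrak R_i$ be the corresponding quantities. By A2, for every $y$ their means are at most

$$e^\eta,\qquad e^\eta\,\mathbb P(|N|\le r_1),\qquad e^\eta\,\mathbb E\big[|N|;\,|N|\ge2\sqrt d\big].$$

The last two are at most $Ce^{\eta-\gamma d}$. Since $\log B\le Cd$ and $\log(M/B)\le2\sqrt{M/B}$, we have $\beta\le Cd^2e^{-\delta d/2}$. So $\mathfrak R_1$, $\mathbb EU_2$ and $\mathbb EU_3$ are all at most $Ce^{\eta-\gamma d}$.

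**Step 2: the particles do not cross the shell.** Let $\chi_m(z)$ equal $1$ when $|x^m-g_0(z)|\le r_3$ and $0$ when $|x^m-g_0(z)|\ge r_2$, interpolating linearly in this distance. Then $|\nabla\chi_m|\le C$. Since $|g_j-g_0|\le\delta\sqrt d/8$, two facts hold for all $j$:

- $\chi_m(z)=1$ whenever $|x^m-g_j(z)|<r_4$;
- $\nabla\chi_m(z)=0$ unless $r_4\le|x^m-g_j(z)|\le r_1$.

Apply Lemma A.3 to $\mu_j^m=e^{\theta_1+\dots+\theta_j}\pi_j\lambda_j^m$. For $x^m\in\mathcal T$, the second fact gives

$$\int|\nabla\chi_m|^2\,\mathrm d\mu_j^m\le Ce^\Theta\int f_2(x^m,g_j(z))\,\pi_j(\mathrm dz).$$

By (4) and (9), $\mu_j^m/\mu_{j-1}^m\ge\exp\{-\zeta_j(|x^m-g_{j-1}|-2\sqrt d)_+\}$. So for $x^m\in\mathcal T$,

$$\int(\mu_{j-1}^m-\mu_j^m)_+\,\mathrm dz\le\zeta_j\,e^\Theta\int f_3(x^m,g_{j-1}(z))\,\pi_{j-1}(\mathrm dz).$$

Average over $m$, using the concavity of the square root and $\int\pi_j\le1$. For every $j\le n$ we obtain

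$$\frac1M\sum_m\max\Big\{\mathbf 1_{\mathcal T^c}(x^m),\int\chi_m\,\mathrm dq_j^m\Big\}\le\Lambda,\tag{11}$$

where

$$\Lambda:=\frac1M\sum_m\Big(\mathbf 1_{\mathcal T^c}(x^m)+\int\chi_m\,\mathrm dq_0^m\Big)+C\sqrt{Te^\Theta U_2}+\sqrt d\,e^\Theta U_3.$$

This quantity does not depend on the sequence of models. By A2, $\mathbb E\int\chi_m\,\mathrm dq_0^m\le e^\eta\,\mathbb P(|N|\le r_2)$. Together with Lemma A.1 and Step 1, this shows that $\Lambda$ is negligible.

**Step 3: comparison with the test likelihood.** Let $\tilde f_j(x)=\int f_1(x,g_j(z))\,\pi_j(\mathrm dz)$. Write $\log\lambda=\log(\lambda\wedge B)+(\log\lambda-\log B)_+$ in (1). Jensen's inequality gives

$$-F(\pi_j,g_j,q_j^{1:M})-\ell_0\le\frac1M\sum_m\log\tilde f_j(x^m)+\frac1M\sum_m\int\big(\log\lambda_j^m-\log B\big)_+\,\mathrm dq_j^m.\tag{12}$$

By (7) and the first fact in Step 2, the last integrand is at most $(\xi(x^m)-\delta d/2)_++\frac d2\chi_m$. By Lemma A.1 and (11), the last term of (12) is bounded by a negligible quantity that does not depend on the models.

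For the first term, let $\phi(u)=\log(u\vee e^{-\Theta})$, which is $e^\Theta$-Lipschitz and dominates $\log u$. Every $\tilde f_j$ is a sub-probability mixture of the functions $f_1(\cdot,y)$, and the class of such mixtures has Rademacher average $\mathfrak R_1$.

We use the contraction principle: composing with an $A$-Lipschitz map that vanishes at zero multiplies a Rademacher average by at most $2A$ (Ledoux and Talagrand, 1991, Theorem 4.12). Applied to $\phi-\phi(0)$ after symmetrization, it gives

$$\mathbb E\sup_{\tilde f}\Big|\frac1M\sum_m\phi(\tilde f(x^m))-\mathbb E_P\,\phi(\tilde f)\Big|\le4e^\Theta\,\mathfrak R_1,$$

where the supremum runs over all such mixtures. So this supremum is negligible.

Next, let $e(x)$ be the first-stage posterior mean of $(|x-g_0(Z)|-2\sqrt d)_+$. By (4), (9) and Jensen's inequality, $\log(p_j/p_0)\ge-\Theta-\sqrt d\,e$. Since also $\tilde f_j\le p_j/p_0$,

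$$\mathbb E_P\,\phi(\tilde f_j)\le\mathbb E_P\log\frac{p_j}{p_0}+\sqrt d\,e^\eta\,\mathbb E\big(|N|-2\sqrt d\big)_+.$$

The last term is negligible. So is $|\ell_0-\mathbb E_P\log p_0|$, whose mean is at most $(e^\eta\,\mathbb E_{p_0}\xi^2/M)^{1/2}\le C(e^\eta d/M)^{1/2}$. Let $\Delta$ be the sum of the four negligible quantities found in this step. ∎

### B.2 Proof of Proposition 3.2

We first note that **$F$ does not increase under (3)**, for finite or infinite $h$. By the concavity of the logarithm, step 1 changes $F$ by

$$-\int\log\frac{\pi_j}{\pi_{j-1}}\,\mathrm d\bar q_{j-1}\le-\kappa\,D_{\rm KL}(\bar q_{j-1}\|\pi_{j-1})\le0.$$

Step 2 preserves the current posterior, so it cannot increase the divergence from it.

Since $\pi_1\ge\kappa q_0^m/M$, it follows that for $j\ge1$,

$$-F(\pi_j,g_0,q_j^{1:M})\ge-F(\pi_1,g_0,q_0^{1:M})\ge\ell_0+\frac1M\sum_mD_{\rm KL}(q_0^m\|\pi_0)-\log\frac M\kappa.$$

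When $P=p_0$, each divergence has mean $I$, and $\mathbb E_P\log p_j\le\mathbb E_P\log p_0=\mathbb E\ell_0$. ∎

### B.3 Proof of Theorem 3.3

We use the notation of Appendix B.1 with $\Theta=n\log2$ and $T=nh$, and write $\lambda_m=\lambda_0^m$. The measures $\mu_j^m=2^j\pi_j\lambda_m$ increase with $j$, so the second part of Lemma A.3 applies.

Put $K=2^{n+2}e^\eta$ and $\Omega=\{U_1\le2e^\eta\}$. By Lemma A.2, $\mathbb P(\Omega^c)\le2\mathfrak R_1$. Steps 1–3 take place on $\Omega$.

**Step 1: domination.** We claim that for $j\le n$ there are nonnegative measures $\nu_j$ and $\tau_j^m$, with total masses $|\nu_j|$ and $|\tau_j^m|$, such that

$$\pi_j\le K^j\pi_0+\nu_j,\qquad|\nu_j|\le K^j\Lambda,\tag{13}$$

$$q_j^m\le2^nK^j(\lambda_m\wedge B)\,\pi_0+\tau_j^m,\qquad\frac1M\sum_m|\tau_j^m|\le K^{j+1}\Lambda.\tag{14}$$

Statement (13) is trivial for $j=0$. Suppose it holds for $j$. Lemma A.3 gives $q_j^m\le2^n\pi_j\lambda_m$, so the first part of (14) holds with

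$$\tau_j^m=2^n(\lambda_m\wedge B)\,\nu_j+\mathbf 1\{\lambda_m>B\}\,q_j^m.$$

By (10) and (11), the average mass of these measures is at most $2^nU_1K^j\Lambda+\Lambda\le K^{j+1}\Lambda$. Averaging (14) over $m$ and using $2^nU_1\le K$ in (3) gives (13) for $j+1$.

**Step 2: partial equilibrium.** Fix $j\le n$, and let $\varrho_m=q_j^m/(\pi_j\lambda_m)\in[0,2^n]$ and $c_m=\int\varrho_m\,\mathrm dq_0^m$. Since $q_0^m\le\mu_j^m$, Lemma A.3 and the Poincaré inequality give

$$\int|\varrho_m-c_m|\,\mathrm dq_0^m\le2^n\sqrt{C_P/h}.\tag{15}$$

Define

$$w_m=\frac{P(x^m)}{p_0(x^m)}\le e^\eta,\qquad\lambda_m^\star=\frac{\lambda_m}{w_m},\qquad s_m=w_m\varrho_m\in[0,K].$$

The true posterior is $q_\star^m=\pi_\star\lambda_m^\star$, and it satisfies $w_mq_\star^m\le e^\eta q_0^m$. The excess free energy is

$$\mathcal X_j:=F(\pi_j,g_0,q_j^{1:M})+\frac1M\sum_m\log P(x^m)=\frac1M\sum_m\int\log s_m\,\mathrm dq_j^m.$$

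Let $\varphi(s)=\log\frac{1+s}2$. This function is concave and $1$-Lipschitz on $[0,\infty)$, and $\varphi(s)\ge\frac12\log s$. By (14) and (15),

$$\int|\varphi(s_m)-\varphi(w_mc_m)|\,\mathrm dq_\star^m\le e^\eta2^n\sqrt{C_P/h},$$

$$\int|\varphi(s_m)-\varphi(w_mc_m)|\,\mathrm dq_j^m\le e^\eta4^nK^j\sqrt{C_P/h}+K|\tau_j^m|.$$

Consequently,

$$\frac1M\sum_m\int\varphi(s_m)\,\mathrm dq_\star^m\ge\frac{\mathcal X_j}2-K^{n+2}\Big(\sqrt{C_P/h}+\Lambda\Big).\tag{16}$$

**Step 3: the potential.** Let $u=M^{-1}\sum_m\lambda_m^\star$, and let $\bar s\in[0,K]$ be the average of the $s_m$ with weights proportional to $\lambda_m^\star$. Then $\bar q_j/\pi_j=u\bar s$. Using $|\varphi(\bar s)|\le K$ and then concavity,

$$\log\frac{\pi_{j+1}}{\pi_j}=\varphi(u\bar s)\ge u\,\varphi(\bar s)-2K|u-1|\ge\frac1M\sum_m\lambda_m^\star\,\varphi(s_m)-2K|u-1|.$$

Here $\pi_{n+1}$ is defined by (3). Integrate against $\pi_\star$, insert (16), and sum over $j=0,\dots,n$. The left side telescopes to at most $D_{\rm KL}(\pi_\star\|\pi_0)$. Since $\mathcal X_j$ is non-increasing by Appendix B.2,

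$$\mathcal X_n\le\frac{2D_{\rm KL}(\pi_\star\|\pi_0)}{n+1}+2K^{n+2}\Big(\sqrt{C_P/h}+\Lambda\Big)+4K\|u-1\|_{L^1(\pi_\star)}.\tag{17}$$

**Step 4: expectations.** For each $z$, the variables $\lambda_m^\star(z)$ are i.i.d. with mean one. Truncating them at $B'=Be^{\delta d/2}$, as in the soft covering lemma, gives

$$\mathbb E\|u-1\|_{L^1(\pi_\star)}\le\sqrt{B'/M}+2\,\mathbb P\Big(\lambda(X,g_0(Z))\,\frac{p_0(X)}{P(X)}>B'\Big),$$

where $Z\sim\pi_\star$ and $X=g_0(Z)+N$. Markov's inequality gives $\mathbb P(p_0(X)/P(X)>e^{\delta d/2})\le e^{-\delta d/2}$. By (10) and $\pi_\star\le e^\eta\pi_0$,

$$\mathbb P\big(\lambda(X,g_0(Z))>B\big)\le e^\eta\big[p_0(\mathcal T^c)+\mathbb P(|N|<r_4)\big].$$

So $\|u-1\|_{L^1(\pi_\star)}$ is negligible.

On $\Omega^c$ we use $\mathcal X_n\le\mathcal X_0\le\eta$. Finally,

$$\mathbb E\,D_{\rm KL}(P\|p_n)=\mathbb E[\mathcal X_n+\mathrm{Gap}_n]\le\mathbb E\mathcal X_n+\mathbb E\Delta.$$

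Since $2K^{n+2}\le e^{Cn(n+\eta)}$, the theorem follows from (8) and (17) for small enough $c$. ∎

### B.4 Proof of Theorem 3.4

Write $\lambda_m=\lambda_0^m$ and $\rho_{j,m}=p_j(x^m)/p_0(x^m)=\int\lambda_m\,\mathrm d\pi_j$, so that $\rho_{0,m}=1$.

**(a)** Exact inference gives $q_j^m=\pi_j\lambda_m/\rho_{j,m}$, and hence $\pi_{j+1}\ge(\kappa/M)\,\pi_j\lambda_m/\rho_{j,m}$. Iterating this and integrating against $\lambda_m$ yields

$$\prod_{j=1}^n\rho_{j,m}\ge\Big(\frac\kappa M\Big)^n\int\lambda_m^{n+1}\,\mathrm d\pi_0,$$

which is (5). Here $-F=\ell_j$, which is non-decreasing by Appendix B.2. Averaging (5) therefore gives

$$\mathbb E[\ell_n-\ell_0]\ge I_{n+1}-\log(M/\kappa).\tag{18}$$

On test data, $\mathbb E_P\log(p_n/p_0)\le D_{\rm KL}(P\|p_0)\le\eta$. This proves (a).

**(b)** By homogeneity, both integrals of $\lambda^\alpha$ equal $e^{(\alpha-1)I_\alpha}$, which we read as one when $\alpha=1$. For $1\le t\le n$, put

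$$u=\frac1M\sum_m\lambda_m,\qquad Q_{t,m}=\|u\|_{L^t(q_0^m)},\qquad b_t=\max\big(1,e^{I_{t+1}}/M\big).$$

We first show that, with probability at least $1-2n/M$, all $m$ and $t$ satisfy

$$\frac{b_t}{32\log M}\le Q_{t,m}\le Ct\,b_t\log M.\tag{19}$$

Throughout, we condition on $x^m$.

*Lower bound.* The term $\lambda_m/M$ alone gives $Q_{t,m}\ge e^{I_{t+1}}/M$. Also,

$$Q_{t,m}\ge Q_{1,m}=\frac1M\sum_{m'}\int\lambda_m\lambda_{m'}\,\mathrm d\pi_0.$$

If $e^{I_2}>M/(32\log M)$, the term $m'=m$ exceeds $1/(32\log M)$. Otherwise, note that the other integrals are i.i.d. in $[0,e^{I_2}]$ with mean one. Chernoff's bound then gives $Q_{1,m}\ge1/4$, except with probability $\exp(-(M-1)/(8e^{I_2}))\le M^{-2}$.

*Upper bound.* Let $\|\cdot\|$ be the norm of $L^t(q_0^m)$. Hölder's inequality gives $\|\lambda_{m'}/M\|\le b_t$ for every $m'$. Hence $Q_{t,m}\le b_t(1+W)$, where

$$W=b_t^{-1}\Big\|\sum_{m'\ne m}\lambda_{m'}/M\Big\|.$$

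Expand the $t$-th power of the sum and group equal indices. Each block of size $l$ contributes at most $M^{1-l}e^{(l-1)I_l}\le b_t^{l-1}$ in expectation, and there are at most $t^t$ partitions. So $\mathbb EW\le t$.

Let $W_{m'}$ be $W$ with the term $m'$ removed. Positivity gives $0\le W-W_{m'}\le1$. Testing against a norming functional of the sum gives $\sum_{m'}(W-W_{m'})\le W$. A function of independent variables with these two properties satisfies

$$\mathbb P(W\ge\mathbb EW+s)\le\exp\Big(-\frac{s^2}{2\mathbb EW+2s/3}\Big)$$

(Boucheron et al., 2013, Theorem 6.12). With $s=Ct\log M$, this is at most $M^{-2}$. A union bound proves (19).

*Induction.* Let $H_t^+$ and $H_t^-$ be the maximum and minimum over $m$ of $\log\rho_{t,m}$. Since $\pi_{j+1}/\pi_j=M^{-1}\sum_m\lambda_m/\rho_{j,m}$ lies between $e^{-H_j^+}u$ and $e^{-H_j^-}u$,

$$t\log Q_{t,m}-\sum_{j<t}H_j^+\le\log\rho_{t,m}\le t\log Q_{t,m}-\sum_{j<t}H_j^-.\tag{20}$$

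By (19), $|t\log Q_{t,m}-t\log b_t|\le E$, where $E=C'_n\log\log M$. So (20) gives

$$H_t^+-H_t^-\le2E+\sum_{j<t}(H_j^+-H_j^-).$$

As $H_0^\pm=0$, induction yields $H_t^+-H_t^-\le2^tE$. Using (20) once more, with $t=n$,

$$\Big|\sum_{j=1}^n\log\rho_{j,m}-n\log b_n\Big|\le E+\sum_{j<n}(H_j^+-H_j^-)\le2^nE.\qquad∎$$

### B.5 Proof of Corollary 5.1

The first-stage posteriors are Gaussian with covariance $(1+v)^{-1}\mathrm{Id}$, and $D_{\rm KL}(\pi_\star\|\pi_0)\le\eta$. Part (i) is therefore Theorem 3.3 with $C_P=1$.

For (ii), let $a=\frac12\log(1+v)+\frac12-R>0$. Here $\xi(x)=|x|^2/(2(1+v))-d/2$. Since $\eta=o(d)$, Lemma A.1 gives $\mathbb E_P|\xi|=o(d)$. In particular, $|X|^2/d\to1+v$ in $L^1(P)$. By (6) and (18), uniformly over $j\ge n/2$,

$$\mathbb E[\ell_j-\ell_0]\ge ad-o(d).$$

Now apply (12) with the cap $B$ replaced by $M$. By Jensen's inequality and Lemma A.2, its first term has expectation at most $\log(C(e^\eta+d\log M))=o(d)$. By (7), the integrand in its second term is at most

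$$ad-\min\Big\{\tfrac12|x^m-g_0(z)|^2,\ ad\Big\}+|\xi(x^m)|+o(d).$$

Comparing the two bounds shows that, uniformly over $j\ge n/2$,

$$\mathbb E\,\frac1M\sum_m\int\min\Big\{\frac{|x^m-g_0(z)|^2}{2d},\ a\Big\}\,q_j^m(\mathrm dz)\to0.$$

By (3), $\pi_n$ is a mixture that gives weight $1-o(1)$ to the measures $\bar q_j$ with $n/2\le j<n$. Hence $Z\sim\pi_n$ can be coupled with a uniform index $m$, independent of the data, so that $|g_0(Z)-x^m|/\sqrt d\to0$ in probability.

It follows that $|g_0(Z)+N|^2/d\to2+v$ in probability, whereas $|X|^2/d\to1+v$ under $P$. The event $\{|x|^2>(v+\frac32)d\}$ therefore separates $p_n$ from $P$, and $\mathbb E\,\mathrm{TV}(P,p_n)\to1$. ∎
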